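\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\OP}{\mathcal{OP}_k}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Weston-Watkins Hinge Loss and Level Sets:\\ A Short Proof of the Ordered Partition Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weston-Watkins (WW) hinge loss is a standard training objective for multiclass support vector machines. Wang and Scott identified the discrete problem that it solves: the WW-hinge loss embeds a loss on ordered partitions of the labels. Their proof combines a totally unimodular linear program, symmetry reductions and a matrix computation. We derive the same theorem from one identity, obtained by reading each hinge as the length of an interval. The identity gives both conditions of an embedding, and no outside result is needed. It also gives an explicit calibrated link. Finally, we show that the ordered partition loss is maximally informative for every number of classes, which Wang and Scott had verified by computer in small cases.
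\end{abstract}

\section{Introduction}

A multiclass support vector machine (SVM) learns one score per label by minimizing a convex surrogate loss. The surrogate of Weston and Watkins \cite{ww} compares the true label with each of its competitors and adds up the resulting hinge losses. With three or more classes, it is not calibrated for the 0-1 loss \cite{liu,tb}. One may therefore ask which discrete prediction problem it does solve.

Wang and Scott \cite{ws} answered this question. They defined a loss on rankings with ties, the \emph{ordered partition loss}, and proved that the WW-hinge loss embeds it. We give a short proof of their theorem. The idea is to cut the score axis at unit spacing, with a random offset, and to group the labels that fall in the same cell. Whatever the true label is, the expected loss of the resulting ordered partition is at most the WW-hinge loss of the scores.

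\subsection{Related work}

Finocchiaro, Frongillo and Waggoner \cite{ffw19} introduced embeddings and showed that, for convex piecewise-linear surrogates, they imply calibration. Frongillo and Waggoner \cite{fw} showed that calibrated surrogates of this kind satisfy linear regret bounds.

The closest work is that of Wang and Scott \cite{ws}, whose proof rests on the sixteen lemmas and corollaries of their Appendix~C. They sort the class probabilities, pass to a reduced loss in dimension $k-1$, and obtain an integral minimizer from total unimodularity. They then sort this minimizer and close the gaps between its entries. A separate calculation with a difference matrix evaluates the loss at the embedded points. Their theorem is recounted in \cite[Section~5.4]{ffw24}, and we know of no shorter proof in the literature.

Averaging over level sets is a classical device. It underlies the Lov\'asz extension \cite{lovasz} and the convex extension of L-convex functions \cite{murota}. Bertsimas, Teo and Vohra \cite{btv} proved integrality of several polyhedra by rounding all coordinates with a shared random variable. Random thresholds are also used to round real-valued predictors in binary classification \cite{kkms}. For a different surrogate, the Lov\'asz hinge, Finocchiaro, Frongillo and Nueve \cite{ffn} obtained an embedding from a decomposition along chains of sets. We claim no novelty for the device itself.

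\subsection{Our contributions}

We observe that the ordered partition loss is a sum of step costs along a chain of sets, and that the WW-hinge loss is an integral of the \emph{same} step cost along the level sets of the scores. Comparing the two (Lemma~\ref{lem:main}) proves the embedding theorem in full (Theorem~\ref{thm:main}). The argument needs no linear programming, no symmetry reduction and no prior knowledge that a minimizer exists. The loss at the embedded points comes out as the equality case.

The whole proof consists of equation~\eqref{eq:chain} and Sections~\ref{sec:level} and~\ref{sec:proof}. The later parts are supplements. They give an explicit link (Section~\ref{sec:link}), maximal informativeness for all $k$ (Section~\ref{sec:max}), and a short proof of the result of \cite{ws} on the argmax link (Section~\ref{sec:argmax}).

\subsection{Notations}

The labels are $[k]=\{1,\dots,k\}$, where $k\ge 2$, and $\Delta^k\subseteq\R^k$ is the set of probability vectors. We write $v_i$ or $[v]_i$ for the entries of a vector $v$, and $\argmax v$ for the set of indices of its largest entry. Inequalities and integrals of vectors are taken entrywise. The indicator of a statement is $\I\{\cdot\}$. For $A\subseteq[k]$ and $p\in\Delta^k$, we put $A^c=[k]\setminus A$ and $p(A)=\sum_{i\in A}p_i$.

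\subsection{Background}

A \emph{loss} on a set $\mathcal R$ of predictions is a map $\ell:\mathcal R\to\R^k_+$, where $[\ell(r)]_y$ is the cost of $r$ under the label $y$. It is \emph{discrete} when $\mathcal R$ is finite. For $p\in\Delta^k$, we call $\langle p,\ell(r)\rangle$ the \emph{risk} of $r$, and we set
\[
\underline\ell(p)=\inf_{r\in\mathcal R}\langle p,\ell(r)\rangle,
\qquad
\gamma_\ell(p)=\argmin_{r\in\mathcal R}\langle p,\ell(r)\rangle .
\]

\begin{definition}[Calibration]
A loss $L:\R^d\to\R^k_+$ is \emph{calibrated} with respect to a discrete loss $\ell$, with \emph{link} $\psi:\R^d\to\mathcal R$, if every $p\in\Delta^k$ satisfies
$\inf\{\langle p,L(v)\rangle:\psi(v)\notin\gamma_\ell(p)\}>\underline L(p)$.
\end{definition}

\begin{definition}[Embedding \cite{ffw19}]\label{def:embed}
A loss $L:\R^d\to\R^k_+$ \emph{embeds} $\ell$ through an injection $\varphi:\mathcal R\to\R^d$ if, for all $r\in\mathcal R$ and $p\in\Delta^k$,
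\begin{enumerate}
\item $L(\varphi(r))=\ell(r)$, and
\item $r\in\gamma_\ell(p)$ if and only if $\varphi(r)\in\gamma_L(p)$.
\end{enumerate}
\end{definition}

From now on, $L$ denotes the following surrogate.

\begin{definition}[WW-hinge loss \cite{ww}]
With $h(x)=\max\{0,1-x\}$, let
\[
[L(v)]_y=\sum_{i\ne y}h(v_y-v_i),\qquad v\in\R^k,\ y\in[k].
\]
\end{definition}

\section{The ordered partition loss}

An \emph{ordered partition} $\bS=(S_1,\dots,S_l)$ divides $[k]$ into a sequence of nonempty disjoint sets, called \emph{buckets}. Its \emph{chain} is
\[
\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_l=[k],
\qquad U_j=S_1\cup\dots\cup S_j .
\]
The partition $([k])$ is called \emph{trivial}, and $\OP$ is the set of all the others.

\begin{definition}[Wang and Scott \cite{ws}]\label{def:op}
The \emph{ordered partition loss} $\ell:\OP\to\R^k_+$ and the map $\varphi:\OP\to\R^k$ are given by
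\[
[\ell(\bS)]_y=|U_1|-1+\sum_{j=1}^{l-1}|U_{j+1}|\cdot\I\{y\notin U_j\},
\qquad
[\varphi(\bS)]_i=1-j\quad\text{for } i\in S_j .
\]
\end{definition}

We use the same formula for the trivial partition, where it gives $k-1$ for every $y$. The quantities $\underline\ell$ and $\gamma_\ell$ always refer to minimization over $\OP$ alone.

Define the \emph{step cost} $c_y(A,B)=|B|\cdot\I\{y\notin A\}$ for $A\subseteq B\subseteq[k]$. Since $y\notin U_0$, the definition of $\ell$ reads
\begin{equation}\label{eq:chain}
1+[\ell(\bS)]_y=\sum_{j=1}^{l}c_y(U_{j-1},U_j).
\end{equation}

\section{Main results}

Our goal is the main theorem of Wang and Scott.

\begin{theorem}[{\cite[Theorem 3.1]{ws}}]\label{thm:main}
The WW-hinge loss $L$ embeds the ordered partition loss $\ell$ through the map $\varphi$ of Definition~\ref{def:op}.
\end{theorem}

Our argument also yields their calibration corollary directly, in a quantitative form.

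\begin{corollary}\label{cor:link}
There is an explicit link $\psi:\R^k\to\OP$ such that, for all $p\in\Delta^k$ and $v\in\R^k$,
\[
\langle p,\ell(\psi(v))\rangle-\underline\ell(p)\le 2k\,\bigl(\langle p,L(v)\rangle-\underline L(p)\bigr).
\]
In particular, $L$ is calibrated with respect to $\ell$.
\end{corollary}

Both statements follow from one lemma.

\subsection{Level set representation of the WW-hinge loss}\label{sec:level}

Fix $v\in\R^k$. Its level sets
\[
A_t=\{i\in[k]: v_i\ge 1-t\},\qquad t\in\R,
\]
grow from $\emptyset$ to $[k]$ as $t$ increases. For an offset $u\in[0,1)$, the distinct sets in the sequence $(A_{u+n})_{n\in\mathbb Z}$ therefore form the chain of an ordered partition $\bS^u$, which may be trivial. Equivalently, $\bS^u$ ranks the labels by decreasing value of $\lfloor v_i+u\rfloor$. Each of these $k$ integers changes at most once as $u$ runs through $[0,1)$, so $u\mapsto\bS^u$ is a step function with at most $k+1$ values.

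\begin{lemma}\label{lem:main}
Every $v\in\R^k$ satisfies $L(v)\ge\int_0^1\ell(\bS^u)\,du$. Moreover, $L(\varphi(\bS))=\ell(\bS)$ for every $\bS\in\OP$.
\end{lemma}

\begin{proof}
Fix $y\in[k]$. We have $i\in A_t$ and $y\notin A_{t-1}$ exactly when $1-v_i\le t<2-v_y$. This is an interval, possibly empty, of length $h(v_y-v_i)$. Summing over all $i\in[k]$, where $i=y$ contributes $h(0)=1$, gives
\begin{equation}\label{eq:key}
1+[L(v)]_y=\int_{\R}c_y(A_{t-1},A_t)\,dt
=\int_0^1\sum_{n\in\mathbb Z}c_y(A_{u+n-1},A_{u+n})\,du .
\end{equation}
By \eqref{eq:chain}, the terms with $A_{u+n-1}\ne A_{u+n}$ add up to $1+[\ell(\bS^u)]_y$. The remaining terms are nonnegative, which proves the inequality.

Now let $v=\varphi(\bS)$. For every $u\in[0,1)$, the sequence $(A_{u+n})_{n\in\mathbb Z}$ is
\[
\dots,\emptyset,\ \emptyset,\ U_1,\ \dots,\ U_{l-1},\ [k],\ [k],\dots
\]
Thus $\bS^u=\bS$, and each remaining term is $c_y(\emptyset,\emptyset)=0$ or $c_y([k],[k])=0$. Hence \eqref{eq:key} gives $L(v)=\ell(\bS)$.
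\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The map $\varphi$ is injective because $S_j=\{i:[\varphi(\bS)]_i=1-j\}$. Condition~1 of Definition~\ref{def:embed} is the second part of Lemma~\ref{lem:main}.

For condition~2, fix $p\in\Delta^k$ and a most likely label $i$. The partition $(\{i\},\{i\}^c)\in\OP$ has risk $k(1-p_i)$, and $p_i\ge 1/k$, so
\begin{equation}\label{eq:trivial}
\underline\ell(p)\le k(1-p_i)\le k-1 .
\end{equation}
Hence every ordered partition, the trivial one included, has risk at least $\underline\ell(p)$. By Lemma~\ref{lem:main}, every $v\in\R^k$ satisfies
\begin{equation}\label{eq:risk}
\langle p,L(v)\rangle\ge\int_0^1\langle p,\ell(\bS^u)\rangle\,du\ge\underline\ell(p).
\end{equation}
By condition~1, this bound is attained at $v=\varphi(\bS)$ for any $\bS\in\gamma_\ell(p)$. Thus $\underline L(p)=\underline\ell(p)$. Since $\bS$ and $\varphi(\bS)$ always have the same risk, one is optimal if and only if the other is. \qed

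\subsection{Proof of Corollary~\ref{cor:link}}\label{sec:link}

Take the distribution of $\bS^u$ for uniform $u\in[0,1)$, and spread any mass on the trivial partition evenly over the $k$ partitions $(\{i\},\{i\}^c)$. This preserves the mean loss vector, because $\frac1k\sum_i k\,\I\{y\ne i\}=k-1$. The result is a distribution $\mu_v$ on $\OP$ with at most $2k$ atoms. Let $\psi(v)$ be its heaviest atom, with ties broken by a fixed order. Lemma~\ref{lem:main} and the equality $\underline L=\underline\ell$ give
\[
\langle p,L(v)\rangle-\underline L(p)
\ge\sum_{\bS\in\OP}\mu_v(\bS)\bigl(\langle p,\ell(\bS)\rangle-\underline\ell(p)\bigr)
\ge\frac1{2k}\bigl(\langle p,\ell(\psi(v))\rangle-\underline\ell(p)\bigr),
\]
since all the summands are nonnegative. As $\OP$ is finite, for fixed $p$ the last expression is bounded away from zero on $\{v:\psi(v)\notin\gamma_\ell(p)\}$. This proves calibration. \qed

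\section{Maximally informative losses}\label{sec:max}

Wang and Scott call a discrete loss embedded by $L$ \emph{maximally informative} if $L$ embeds no loss with fewer predictions. (Their proceedings version uses the term \emph{minimally emblematic}.) In \cite[Proposition~4.2]{ws}, they establish this property of $\ell$ for $3\le k\le 7$. For each $\bS$, a computer search supplies a distribution under which $\bS$ is the only optimal prediction. Equation~\eqref{eq:chain} lets us write down such a distribution for every $k$.

\begin{lemma}\label{lem:unique}
Let $\bS\in\OP$, and let $p\in\Delta^k$ have $p_i$ proportional to $k^{-2j}$ for $i\in S_j$. Then $\gamma_\ell(p)=\{\bS\}$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be consecutive sets of a chain, and let $A\subsetneq M\subsetneq B$. By \eqref{eq:chain}, inserting $M$ into the chain changes the risk by
\[
\delta=|B|\,p(M^c)-|B\setminus M|\,p(A^c).
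\]
Take $\mathbf T\in\gamma_\ell(p)$. We prove three claims, which together force $\mathbf T=\bS$.

First, a label in a later bucket of $\mathbf T$ is never more likely than a label in an earlier bucket. Indeed, the later label has the strictly larger loss by \eqref{eq:chain}. Exchanging the two labels exchanges their losses and leaves the other losses unchanged, so it would lower the risk.

Second, $p$ is constant on each bucket $B\setminus A$ of $\mathbf T$. Suppose not. Let $q$ be the largest probability in the bucket, and let $M$ consist of $A$ and the labels of the bucket that have probability $q$. By the first claim, each label outside $M$ has probability less than $q$, and hence at most $q/k^2$. Then $|B|\,p(M^c)<q\le p(A^c)$, so $\delta<0$ and inserting $M$ lowers the risk.

Third, $p$ takes different values on consecutive buckets $M\setminus A$ and $B\setminus M$ of $\mathbf T$. Suppose it equals $q$ on both. Since $p$ is not constant, $A\ne\emptyset$ or $B\ne[k]$, so deleting $M$ leaves a nontrivial partition. Substituting $p(M^c)=q|B\setminus M|+p(B^c)$ and $p(A^c)=q|B\setminus A|+p(B^c)$ gives
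\[
\delta=q\,|A|\,|B\setminus M|+|M|\,p(B^c)>0 ,
\]
so deleting $M$ lowers the risk.
\end{proof}

\begin{proposition}
For every $k\ge2$, each discrete loss embedded by $L$ has at least $|\OP|$ predictions. Thus $\ell$ is maximally informative for $L$.
\end{proposition}

\begin{proof}
Suppose $L$ embeds a discrete loss $\lambda:\mathcal R\to\R^k_+$. Definition~\ref{def:embed} and Theorem~\ref{thm:main} give $\underline\lambda=\underline L=\underline\ell$. Fix $\bS\in\OP$. By Lemma~\ref{lem:unique} and continuity, $\underline\lambda(p)=\langle p,\ell(\bS)\rangle$ on a nonempty relatively open subset of $\Delta^k$. The cone over this subset has nonempty interior in $\R^k$, and it is covered by the finitely many subspaces $(\lambda(r)-\ell(\bS))^\perp$, $r\in\mathcal R$. One of them must be all of $\R^k$, so $\lambda(r)=\ell(\bS)$ for some $r$. The vectors $\ell(\bS)$ are distinct by Lemma~\ref{lem:unique}, and therefore $|\mathcal R|\ge|\OP|$.
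\end{proof}

\section{The argmax link}\label{sec:argmax}

In practice, one predicts a label with the highest score. Wang and Scott base their analysis of this rule on the next theorem, which they prove with a constrained version of their linear program. It can be read off from \eqref{eq:risk}.

\begin{theorem}[{\cite[Theorem 5.2]{ws}}]
If $p\in\Delta^k$ is not uniform and $v\in\gamma_L(p)$, then some $\bS\in\gamma_\ell(p)$ has $\argmax v\subseteq S_1$.
\end{theorem}

\begin{proof}
Since $v$ is optimal, \eqref{eq:risk} holds with equality, so some $\bS^u$ has risk $\underline\ell(p)$. Since $p$ is not uniform, the second inequality in \eqref{eq:trivial} is strict, so this $\bS^u$ is nontrivial. Its first bucket consists of the labels that maximize $\lfloor v_i+u\rfloor$, and these include $\argmax v$.
\end{proof}

\section{Conclusion and future work}

The WW-hinge loss and the ordered partition loss accumulate the same step cost, one along the level sets of the scores and the other along a finite chain. The embedding theorem of Wang and Scott follows by discarding the steps at which the level set does not grow. We have not tried to optimize the factor $2k$ in Corollary~\ref{cor:link}, and it would be interesting to know the best constant that a deterministic link can achieve.

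\end{document}
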